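# Metastable states beyond the belief propagation threshold: the Sourlas code at large connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cavity calculations show that replica symmetry breaking moves the dynamical transition of low temperature decoding to larger channel noise. We ask whether it can remove metastability where belief propagation (BP) fails even at the Nishimori temperature. We study the biased 3-spin Sourlas code, fully connected or with large fixed connectivity, and assume that the BP fixed point is strictly stable. Consider any Boltzmann measure whose Hamiltonian depends on the received word in a Lipschitz way, through the 3-spin energies of boundedly many spin vectors. We prove that it has a state, enclosed by an extensive free energy barrier, whose bit error rate is at least that of BP minus $\varepsilon$. The rest of the Hamiltonian is arbitrary, and nothing is assumed about replica symmetry. The connectivity required depends on $\varepsilon$, on these bounds and on the code parameters. With an arbitrarily weak random field added, the same holds at zero temperature for Hamiltonians linear in the energy of one spin vector, including quantum ones with non-stoquastic local drivers. Within these classes, an annealing path that improves on BP must pass through phase coexistence or an exponentially small gap.

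## 1. Introduction

Statistical mechanics explains the failure of practical decoders by metastability. Decoding a sparse graph code amounts to computing magnetizations in a spin model [2]. Over a range of channel noise the equilibrium state is close to the message, but belief propagation settles in a state with many more errors. The onset of this behaviour is called the dynamical transition [3].

The trapping state is often glassy, so its replica symmetric description is in doubt. Migliorini and Saad [4] found that one step of replica symmetry breaking (RSB) moves the dynamical transition to larger noise at low temperature, and suggested that decoders might profit from this. Wemmenhove and Kappen [1] built such a decoder, finite temperature survey propagation, for a biased Sourlas code. It retrieved the message on instances where BP at the same temperature did not.

This leaves open how far the transition can be moved. A bounded number of message passing rounds cannot beat BP at the Nishimori temperature, because BP is exact on trees [5]. That argument says nothing about the landscape. If the metastable state were an artefact of replica symmetry, a slow local dynamics might still reach the message. One could also try to remove the state by coupling replicas [6, 7], or by adding quantum terms like those that soften the first order transition of the $p$-spin ferromagnet [8]. Antenucci, Franz, Urbani and Zdeborová [9] gave non-rigorous evidence, at the one-step level, that taking glassiness into account does not help.

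Rigorous barriers are known for particular landscapes. Ben Arous, Gheissari and Jagannath [10] found free energy wells in tensor PCA. Gamarnik, Jagannath and Sen [11] used a Parisi formula to prove an overlap gap in part of the conjectured hard regime of submatrix recovery. Bandeira et al. [12] derived barriers from an annealed Franz–Parisi criterion. Celentano [13] proved local convexity of the TAP free energy around the message passing iterates in $\mathbb Z_2$-synchronization. A separate line of work treats low-degree polynomials [14, 15].

In this paper we show that stability of the BP fixed point alone forces a barrier in every landscape of a large class. The usual order parameter is the overlap with the message $\xi$. We use instead the overlap with the *residual* $\xi-m$, where $m$ is the BP estimate. While this overlap is small, a landscape feels only the variances of the residual. We may then replace the residual by a Gaussian vector. Stability of BP says exactly that this Gaussian vector cannot be reliably detected, so no landscape can gain free energy from it. The free energy itself is never computed, which is why the pattern of RSB plays no role.

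The scope of the results is as follows.

- The connectivity is a large constant, or infinite. The value $k=4$ simulated in [1] is not covered.
- The received word enters the Hamiltonian through boundedly many 3-spin energies, with bounded Lipschitz constant.
- At zero temperature we treat one spin vector, linear dependence on the received word, and a weak added random field.
- The dynamical consequences concern chains started in the metastable state, ideal simulated tempering started without information, and annealing paths. They are not lower bounds for all algorithms.

Section 2 describes the model and section 3 the tools. The two theorems are in sections 4 and 5, and their consequences for decoding are in section 6. Two longer computations are given in the appendices.

## 2. The 3-spin model as a biased Sourlas code

For $x,y\in\mathbb R^N$ put $\langle x,y\rangle=N^{-1}\sum_ix_iy_i$ and $|x|^2=\langle x,x\rangle$. We extend this inner product multiplicatively to tensors, write $\operatorname{sym}$ for symmetrization, and identify a symmetric tensor with its multilinear form. Let
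$$\|Y\|=\sup_{x,y,w\in[-1,1]^N}|Y(x,y,w)|\le |Y| .$$
For arrays of fixed dimension, $|\cdot|$ is the Euclidean norm. *White noise* on a space of tensors is $N^{-1/2}$ times a standard Gaussian vector of that space. Limits and $o(1)$ are in probability as $N\to\infty$, and "w.h.p." means with probability tending to one.

### 2.1 The code

The biases $\theta_i$ are i.i.d., bounded, not almost surely zero, and known to the decoder. Given them, the message bits $\xi_i=\pm1$ are independent with $P(\xi_i\mid\theta_i)\propto e^{\theta_i\xi_i}$. Our $\theta_i$ is the $\beta_p\theta_i$ of [1].

There are $kN/3$ checks $\nu=(\nu_1,\nu_2,\nu_3)$. Their $kN$ slots are filled uniformly at random so that each site appears $k$ times. The decoder sees the checks and the bits $J_\nu$, each equal to $\xi_{\nu_1}\xi_{\nu_2}\xi_{\nu_3}$ flipped independently with probability $p$. We fix the law of $\theta$ and a number $\lambda>0$, and set
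$$1-2p=\lambda\sqrt{3/k}.$$
The *data* are summarized by the symmetric tensor $Y$ with
$$Y(\sigma,\sigma,\sigma)=\frac1N\sqrt{\frac3k}\sum_\nu J_\nu\,\sigma_{\nu_1}\sigma_{\nu_2}\sigma_{\nu_3},\qquad \sigma\in\mathbb R^N. \tag{1}$$
By $k=\infty$ we mean the fully connected code $Y=\lambda\xi^{\otimes3}+W$, where $W$ is independent white noise on symmetric 3-tensors.

The error of $\sigma\in[-1,1]^N$ is $\rho(\sigma)=(1-\langle\sigma,\xi\rangle)/2$. For Ising spins this is the bit error rate. All constants below may depend on $\lambda$ and on the law of $\theta$.

### 2.2 Belief propagation

Let $M_s=\tanh(\theta_1+s\xi_1+\sqrt s\,Z)$ with $Z$ standard normal, and let $\psi(s)=\mathbb EM_s^2$. It is standard that $\psi'(s)=\mathbb E(1-M_s^2)^2$. Put
$$q_{-1}=q_0=0,\qquad s_t=3\lambda^2q_t^2,\qquad q_{t+1}=\psi(s_t).$$
The $q_t$ increase strictly to the smallest solution $q$ of $q=\psi(3\lambda^2q^2)$.

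At large connectivity, BP at the Nishimori temperature takes the approximate message passing form [16]
$$m^{t+1}=\tanh\big(\theta+\lambda\nabla Y(m^t)-6\lambda^2q_{t-1}(1-q_t)\,m^{t-1}\big),\qquad m^{-1}=m^0=0, \tag{2}$$
where $\langle\nabla Y(x),w\rangle=3Y(x,x,w)$. Its limiting bit error rate is
$$\rho_{\rm BP}=\tfrac12\big(1-\mathbb E|M_{3\lambda^2q^2}|\big).$$
We assume throughout that the fixed point is strictly stable:
$$6\lambda^2q\,\psi'(3\lambda^2q^2)<1. \tag{S}$$
The weak inequality is automatic, since $q$ is the smallest fixed point. Equality makes $\lambda^2$ a critical value of $s/(3\psi(s)^2)$. By Sard's theorem, (S) therefore holds for almost every $\lambda$.

BP can be far from optimal under (S). Suppose $12\lambda^2q_1<1$. From $\psi(s)\le q_1+s$ we get $q\le2q_1$ and $6\lambda^2q<1$. So (S) holds and $\rho_{\rm BP}\ge(1-\sqrt{2q_1})/2$. Yet for $k=\infty$ the maximizer of $Y(\sigma,\sigma,\sigma)$ has error $O(1/\lambda)$, because $\|W\|$ is w.h.p. bounded by an absolute constant.

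### 2.3 Decoding landscapes

An *$(n,L)$-landscape* consists of

- a finite set $\Omega$ of configurations $\tau$, of any size;
- maps $\sigma^1,\dots,\sigma^n:\Omega\to[-1,1]^N$;
- a function $\Psi:\Omega\times\mathbb R^{n^3}\to\mathbb R$ that is $L$-Lipschitz in its second argument.

These may depend on $N$, $k$, $p$ and $\theta$, but not otherwise on the message or the data. The Boltzmann measure is
$$\mu(\tau)\propto\exp\{N\Psi(\tau,Y[\tau])\},\qquad Y[\tau]=\big(Y(\sigma^a,\sigma^b,\sigma^c)\big)_{a,b,c\le n}.$$

The function $\Psi(\tau,0)$ is unrestricted. The class contains the decoding Hamiltonian of [1] at any fixed multiple of the Nishimori temperature, with any weight on the biases. It also contains $n$ replicas with arbitrary couplings, arbitrary regularizers and auxiliary variables, and Lipschitz functions of the energy.

Fix a number of iterations $\ell$, and let $m=m^{\ell+1}$ be computed from (2). Our order parameter is
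$$u(\tau)=\big(\langle\sigma^a(\tau),\xi-m\rangle\big)_{a\le n}.$$
For $\delta>0$ define the *core* and the *shell*
$$\mathcal C=\{|u|<\delta/4\},\qquad \mathcal S=\{\delta/4\le|u|\le\delta\}.$$

## 3. The methods

In sections 3.1 and 3.2 we take $k=\infty$.

### 3.1 Removing what belief propagation knows

**Lemma 1.** *For each $\ell$, on an enlarged probability space, there are a $\sigma$-field $\mathcal G\supset\sigma(\theta)$ and white noise $A$ on symmetric 2-tensors, independent of $(\mathcal G,\xi)$. There are also $\mathcal G$-measurable objects: a vector $\hat m$, a symmetric 3-tensor $D$, and an orthogonal projection $P$ of corank at most $\ell+1$. They satisfy the following.*

1. *Given $\mathcal G$, the coordinates of $z=\xi-\hat m$ are independent and centred, with variances $1-\hat m_i^2$.*
2. *The $\hat m_i$ are i.i.d. copies of $M_{s_\ell}$, and $|m-\hat m|\to0$.*
3. *Put $Y_0=D+\sqrt3\,|\hat m|^{-1}\operatorname{sym}(\hat m\otimes PAP)$. Then*
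$$\big\|Y-Y_0-3\lambda\operatorname{sym}(\hat m\otimes z\otimes z)-\lambda z^{\otimes3}\big\|\le\epsilon_\ell+o(1), \tag{3}$$
*where $\epsilon_\ell\to0$ as $\ell\to\infty$.*

The point of (3) is that no term linear in $z$ remains. The proof, in Appendix A, uses Bolthausen's conditioning technique [17] with orthogonal increments, in the spirit of [18].

### 3.2 A Gaussian residual

By (S) we can fix $\eta\in(0,\frac12)$ with $(1+\eta)^2\,6\lambda^2q\,\psi'(3\lambda^2q^2)<1-2\eta$. Let $v_i$ be $1-\hat m_i^2$ rounded up to a multiple of $\zeta$, where $1/\zeta$ is an integer. For all large $\ell$ and small $\zeta$, w.h.p.
$$(1+\eta)^2\,6\lambda^2|\hat m|^2\,\frac1N\sum_iv_i^2\le1-\eta. \tag{4}$$
Given $\mathcal G$, draw $g_i\sim N(0,v_i)$ independently of each other and of everything else. Put
$$Y_\alpha=Y_0+3\alpha\lambda\operatorname{sym}(\hat m\otimes g\otimes g).$$

**Lemma 2.** *Assume (4) and fix $\alpha\in[0,1+\eta]$.*

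*(a) Let $F$ be a function of tensors, chosen $\mathcal G$-measurably, that is Lipschitz for $\|\cdot\|$ uniformly in $N$. Then $F(Y_\alpha)=F(Y_0)+o(1)$.*

*(b) For an $(n,L)$-landscape let $F_0=N^{-1}\log\sum_\tau e^{N\Psi(\tau,Y_0[\tau])}$ and $c_0=\eta^2/(20n)$. Then*
$$\frac1N\log\sum_\tau\exp N\Big\{\Psi(\tau,Y_\alpha[\tau])+c_0\sum_a\langle\sigma^a,g\rangle^2\Big\}\le F_0+o(1).$$

*Proof.* Condition on $\mathcal G$. Passing to subsequences, we may assume that $|\hat m|$ converges and that each value of $v_i$ has a positive limiting frequency.

Write $NA(x,x)=x^{\mathsf T}Gx/\sqrt2$. Then $G$ is a GOE matrix with off-diagonal variance $1/N$. Since $|g-Pg|\to0$, the tensor $Y_\alpha$ is obtained from $Y_0$, up to $o(1)$, by replacing $G$ with
$$\tilde G=G+\sqrt\gamma\,gg^{\mathsf T}/N,\qquad\gamma=6\alpha^2\lambda^2|\hat m|^2 .$$
Given $g$, the density of $\tilde G$ with respect to the GOE is
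$$\mathcal L_g(\tilde G)=\exp\big\{\tfrac12\sqrt\gamma\,g^{\mathsf T}\tilde Gg-\tfrac14N\gamma|g|^4\big\}.$$

*Contiguity.* We use the conditioned second moment method, as in [19]. Condition $g$ on the event that, in each class of sites with a common $v_i$, the mean of $g_i^2$ is at most $(1+\eta/2)v_i$. This event has probability $1-o(1)$. In each class the direction of $g$ remains uniform. So two independent conditioned copies satisfy
$$\mathbb Ee^{t\,g\cdot g'}\le\exp\Big\{\tfrac12t^2(1+\eta/2)^2\sum_iv_i^2\Big\}.$$
By (4), the second moment of the averaged density is
$$\mathbb Ee^{\gamma(g\cdot g')^2/2N}=\mathbb Ee^{Z\sqrt{\gamma/N}\,g\cdot g'}\le\mathbb Ee^{(1+\eta/2)^2(1-\eta)Z^2/2}<\infty .$$
Hence whatever holds w.h.p. for $G$ holds w.h.p. for $\tilde G$. By Gaussian concentration, $F(Y_0)$ is within $o(1)$ of its conditional mean. The same is then true of $F(Y_\alpha)$, which proves (a).

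*The law of $g$ given $\tilde G$.* Let $V=\operatorname{diag}(v_i)$ and $\bar v=N^{-1}\sum_iv_i$. This law has density proportional to
$$\exp\big\{-\tfrac12g^{\mathsf T}\Gamma g-\tfrac14N\gamma(|g|^2-\bar v)^2\big\},\qquad\Gamma=V^{-1}+\gamma\bar v-\sqrt\gamma\,\tilde G. \tag{5}$$
We claim that
$$\Gamma\succeq\eta^2/5\ \text{ w.h.p.},\qquad N^{-1}\operatorname{tr}\Gamma^{-1}=\bar v+o(1). \tag{6}$$
By contiguity it suffices to prove this with $G$ in place of $\tilde G$.

On Euclidean unit vectors $w$, the increments of $w^{\mathsf T}Gw$ are dominated by those of $2N^{-1/2}Z\cdot w$, where $Z$ is now a standard Gaussian vector. Apply the Sudakov–Fernique inequality and complete the square. With $x=\eta/2$ this gives
$$\mathbb E\lambda_{\max}(\sqrt\gamma G-V^{-1})\le\frac\gamma N\sum_i\frac{v_i}{1-xv_i}-x\le\gamma\bar v+x\frac{1-\eta}{1-x}-x\le\gamma\bar v-\frac{\eta^2}4 .$$
Gaussian concentration yields the first part of (6).

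For the second part, let $v$ have the limiting law of the $v_i$, and let $\gamma,\bar v$ denote their limits. By Pastur's theorem [20], the spectral law of $V^{-1}-\sqrt\gamma G$ converges to a law $\pi$. For large $d$, its transform $r(d)=\int(y+d)^{-1}\pi(dy)$ is the unique small solution of $r=\mathbb E(v^{-1}+d-\gamma r)^{-1}$. By the first part, $r$ is analytic on $d>\gamma\bar v-\eta^2/5$, and the normalized resolvent traces converge there.

For $x\ge0$ put $r_x=\mathbb E(v^{-1}+x)^{-1}$ and $d_x=x+\gamma r_x$. By (4), $d_x$ increases from $d_0=\gamma\bar v$. The identity $r(d_x)=r_x$ holds for large $x$, hence for all $x\ge0$ by analyticity. At $x=0$ it gives (6).

By (6), the mean of $(|g|^2-\bar v)^2$ under $N(0,\Gamma^{-1})$ is $o(1)$. Jensen's inequality, applied to the normalization of (5), shows that the law of $g$ given $\tilde G$ is at most $e^{o(N)}$ times $N(0,\Gamma^{-1})$.

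Under $N(0,\Gamma^{-1})$, the vector $(\sqrt N\langle\sigma^a,g\rangle)_a$ is Gaussian with covariance of trace at most $5n/\eta^2=1/(4c_0)$. Therefore, for all $\tau$ at once,
$$\mathbb E\big[e^{Nc_0\sum_a\langle\sigma^a,g\rangle^2}\,\big|\,\tilde G\big]\le\sqrt2\,e^{o(N)}.$$
Up to $e^{o(N)}$, the weights $e^{N\Psi(\tau,Y_\alpha[\tau])}$ are functions of $\tilde G$. Summing over $\tau$ and using Markov's inequality and (a) proves (b). ∎

### 3.3 Replacing one variable at a time

We use Lindeberg's method, as applied to classical and quantum spin glasses in [21, 22]. Let $K$ be Hermitian, let $U(x)$ be a smooth family of real diagonal matrices, and put $\mathcal Z(x)=\operatorname{Tr}e^{K+U(x)}$. By Duhamel's formula and Hölder's inequality, each term in a derivative of $\mathcal Z$ is at most $\mathcal Z$ times the product of the operator norms of the derivatives of $U$ in it. Thus
$$|(\log\mathcal Z)''|\le2\|U'\|^2+\|U''\|,\qquad|(\log\mathcal Z)'''|\le6\|U'\|^3+6\|U'\|\|U''\|+\|U'''\|. \tag{7}$$

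### 3.4 Finite connectivity

**Lemma 3.** *Let $\Omega$ and $\sigma^1,\dots,\sigma^n$ be as in section 2.3. Let $K$ be Hermitian on $\mathbb C^\Omega$ and let $\Theta(\tau,\cdot,\cdot)$ be $L$-Lipschitz. All of these may depend on $(\theta,\xi)$. Regard $\Theta$ as a diagonal matrix and put*
$$F=\frac1N\log\operatorname{Tr}\exp\big\{K+N\Theta\big(\tau,Y[\tau],(\langle\sigma^a,m\rangle)_a\big)\big\}.$$
*For each $\epsilon>0$ there is $k_0(n,L,\ell,\epsilon)$ with the following property. For fixed $k\ge k_0$, the values of $F$ at connectivities $k$ and $\infty$, with the same $(\theta,\xi)$, differ by at most $\epsilon$ w.h.p.*

Without the dependence on $m$, this is a comparison of the kind proved by Dembo, Montanari and Sen [23]. The proof is in Appendix B.

## 4. Metastability at finite temperature

**Theorem 1.** *Assume (S). For all $n$, $L$ and $\varepsilon>0$ there are $\delta,\Delta>0$ and integers $\ell,k_0$ with the following property. For every fixed $k\in[k_0,\infty]$ and every sequence of $(n,L)$-landscapes, w.h.p.*

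1. *$\mathcal C$ is nonempty and $\mu(\mathcal S)\le e^{-\Delta N}\mu(\mathcal C)$;*
2. *$\rho(\sigma^a(\tau))\ge\rho_{\rm BP}-\varepsilon$ for all $\tau\in\mathcal C\cup\mathcal S$ and all $a$.*

Since the sequence is arbitrary, the failure probability is $o(1)$ uniformly over landscapes. In particular the landscape may use independent randomness.

*Proof.* Constants $C$ may depend on $n$ and $L$, but not on $\delta<1$, $\ell$ or $\zeta$. Let $\bar u$ be the projection of $u$ onto the ball of radius $\delta$. With $c_0$ from Lemma 2 and $\Lambda$ chosen below, define a confining wall, and the same wall with a reward added:
$$\phi_1(u)=-\Lambda(|u|-\delta)_+,\qquad\phi_2(u)=\phi_1(u)+c_0|\bar u|^2 . \tag{8}$$
Let $F(\phi)=N^{-1}\log\sum_\tau\exp N\{\Psi(\tau,Y[\tau])+\phi(u(\tau))\}$. We show that the reward hardly changes the free energy.

First let $k=\infty$. At a uniform cost $o(1)$ we may take $u_a=\langle\sigma^a,z\rangle$. Put $r_a=\langle\sigma^a,\hat m\rangle$ and
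$$Q(\tau,u)_{abc}=r_au_bu_c+u_ar_bu_c+u_au_br_c .$$
By (3), uniformly in $\tau$,
$$Y[\tau]=Y_0[\tau]+\lambda Q(\tau,u)+\lambda u^{\otimes3}+O(\epsilon_\ell)+o(1). \tag{9}$$
Choose $\Lambda=\Lambda(n,L)$ to bound the Lipschitz constant of $u\mapsto\Psi(\tau,Y_0[\tau]+\lambda Q(\tau,u)+\lambda u^{\otimes3})$ on $[-2,2]^n$.

*Lower bound.* Given $\mathcal G$, the Boltzmann measure built from $Y_0$ is independent of $z$. The average of $|u|^2$ under it therefore has expectation at most $n/N$. Jensen's inequality and (9) give
$$F(\phi_1)\ge F_0-C\epsilon_\ell-o(1). \tag{10}$$

*Upper bound.* Define
$$f(\tau,u)=\Psi\big(\tau,Y_0[\tau]+\lambda Q(\tau,\bar u)\big)+c_0|\bar u|^2,\qquad\Phi(x)=\frac1N\log\sum_\tau e^{Nf(\tau,(\langle\sigma^a,x\rangle)_a)} .$$
The wall pays for replacing $u$ by $\bar u$, and the cubic term is then $O(\delta^3)$. Hence
$$F(\phi_2)\le\Phi(z)+C\delta^3+C\epsilon_\ell+o(1). \tag{11}$$

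Because $Q$ is quadratic, $f$ is $C\delta$-Lipschitz in $u$. Convolving in $u$ with a narrow smooth bump changes $f$ arbitrarily little, keeps this Lipschitz constant, and bounds the higher derivatives independently of $N$ and $\tau$. As a function of one coordinate $x_i$, the exponent $U=Nf$ then has $\|U'\|\le C\delta$, while $U''$ and $U'''$ are $O(1/N)$.

Condition on $(\mathcal G,A)$ and replace each $z_i$ by $g_i$ in turn. The means agree, the variances differ by at most $\zeta$, and the third absolute moments are bounded. Taylor's formula and (7) give
$$|\mathbb E_z\Phi(z)-\mathbb E_g\Phi(g)|\le C\zeta\delta^2+C\delta^3+o(1).$$
By the Efron–Stein inequality, both $\Phi(z)$ and $\Phi(g)$ have conditional variance $O(1/N)$. Taking $\zeta\le\delta$, we obtain
$$\Phi(z)\le\Phi(g)+C\delta^3+o(1). \tag{12}$$

Now let $u_a=\langle\sigma^a,g\rangle$. Then $Q(\tau,\bar u)=\alpha Q(\tau,u)$ with $\alpha=\min(1,\delta^2/|u|^2)$. Therefore
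$$f(\tau,u)\le\max_{0\le\alpha\le1}\Psi(\tau,Y_\alpha[\tau])+c_0|u|^2 .$$
W.h.p. $|u|^2\le2n$ for all $\tau$, so $\alpha$ may be restricted to a fixed finite grid at arbitrarily small cost. Lemma 2(b), applied at each grid point, gives $\Phi(g)\le F_0+o(1)$.

With (10)–(12), this yields $F(\phi_2)\le F(\phi_1)+C\delta^3+C\epsilon_\ell+o(1)$. Choose $\delta<\varepsilon$ small, then $\zeta$ small and $\ell$ large, so that (4) holds and $C\delta^3+C\epsilon_\ell<c_0\delta^2/100$. Apply Lemma 3 to both free energies. For all large $k$, and for $k=\infty$, we get w.h.p.
$$F(\phi_2)\le F(\phi_1)+c_0\delta^2/50. \tag{13}$$

*Conclusion.* Consider the probability measure proportional to $\mu e^{N\phi_1}$. By (13) and Markov's inequality, it gives $\{|u|\ge\delta/4\}$ mass at most $\exp\{-Nc_0\delta^2(\frac1{16}-\frac1{50})\}$. On $\mathcal C\cup\mathcal S$ it is proportional to $\mu$. This proves part 1 with $\Delta=c_0\delta^2/25$.

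On $\mathcal C\cup\mathcal S$ we have $\langle\sigma^a,\xi\rangle\le\delta+N^{-1}\sum_i|m_i|$. For $k=\infty$ this average tends to $\mathbb E|M_{s_\ell}|$. That is at most $1-2\rho_{\rm BP}$, because posterior means form a martingale in $s$. For large $k$ the average is within $\varepsilon$ of the same value, by Lemma 3 with $\Omega=\{\pm1\}^N$, $K=0$ and $\Theta$ a large multiple of $\langle\sigma,m\rangle$. This proves part 2. ∎

## 5. Zero temperature and quantum fluctuations

The constant in (12) grows with $L$, so zero temperature needs another source of smoothing. A weak random field provides it, and the argument then also allows off-diagonal terms.

Take $n=1$ and $|\Omega|\le e^{LN}$. Consider on $\mathbb C^\Omega$ the Hamiltonian
$$-H=K+R(\tau)+N\beta\,Y(\sigma,\sigma,\sigma)+\kappa\sum_i\omega_i\sigma_i . \tag{14}$$
Here $|\beta|\le L$, $\kappa>0$, and the $\omega_i$ are standard normals independent of everything else. The real diagonal term $R$ is arbitrary. The *driver* $K$ is Hermitian with operator norm at most $LN$, and
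$$K_{\tau\tau'}=0\quad\text{whenever}\quad\sum_i|\sigma_i(\tau)-\sigma_i(\tau')|>L .$$
There is no condition on the signs of its entries. The objects $\Omega,\sigma,K,R$ may depend on $\theta$, but not on $\omega$ or otherwise on the message or the data.

For $S\subset\Omega$, let $\mathcal E_S$ be the largest eigenvalue of the restriction of $-H/N$ to $\mathbb C^S$, with $\mathcal E_\emptyset=-\infty$.

**Theorem 2.** *Assume (S). For all $L,\kappa,\varepsilon>0$ there are $\delta,\Delta>0$ and integers $\ell,k_0$ with the following property. For every fixed $k\in[k_0,\infty]$ and every sequence of Hamiltonians (14), w.h.p. $\mathcal C$ is nonempty, $\rho\ge\rho_{\rm BP}-\varepsilon$ on $\mathcal C\cup\mathcal S$, and*
$$\mathcal E_{\mathcal S}\le\mathcal E_{\mathcal C}-\Delta .$$

For $K=0$ this is an extensive energy barrier for the likelihood with any regularizer $R$, in the presence of the weak field.

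*Proof.* We start with a localization rule. Suppose a function $w(\tau)$ changes by at most $2L/N$ across nonzero entries of $K$. Group the configurations into bins of $w$ of width $2L/N$, so that $H$ is block tridiagonal. Cut every $j$-th boundary between bins, with a uniformly random offset.

The mean of the deleted part is $1/j$ times the part of $K$ outside the diagonal blocks. Its norm is at most $2LN/j$. The largest eigenvalue is convex, so some offset lowers it by at most this amount. Taking $j$ proportional to $N$ gives the rule:

> For any fixed width, $S$ splits into cells on which $w$ varies by at most that width, and $\mathcal E_S\le\max\mathcal E_{\rm cell}+O(1/N)$.

The rule remains valid when a diagonal term is added to $H$.

Let $k=\infty$. Write $\mathcal E^0_S[f]$ for the value of $\mathcal E_S$ when $Y$ is replaced by $Y_0$ and $Nf(\tau)$ is added to $-H$. Put $\mathcal E^0=\mathcal E^0_\Omega[0]$, $r=\langle\sigma,\hat m\rangle$ and $\chi(\tau)=(3\lambda\beta r)_+$.

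*Response to the residual.* Fix $\chi_0\in[0,3\lambda L]$ and $h\in\mathbb R$. Let $S=\{\chi\ge\chi_0\}$ and $\chi_*=\max\{(1+\eta)\chi_0,\kappa/2\}$. We claim that
$$\mathcal E^0_S\big[h\langle\sigma,z\rangle\big]\le\mathcal E^0+\frac{h^2}{4\chi_*}+C(\zeta h^2+|h|^3)+o(1), \tag{15}$$
where $C$ now depends on $L$ and $\kappa$. Each eigenvalue here is $1/N$-Lipschitz in the field at each site. So it is within $o(1)$ of its mean over $\omega$, $z$ and $g$, and we may pass freely between the two.

We first prove (15) with $g$ in place of $z$, by two bounds. If $\chi_0>0$, then on $S$
$$h\langle\sigma,g\rangle\le3(1+\eta)\lambda\beta r\langle\sigma,g\rangle^2+\frac{h^2}{4(1+\eta)\chi_0}.$$
The first term on the right turns $Y_0$ into $Y_{1+\eta}$. By Lemma 2(a), applied for fixed $\omega$, the gain over $\mathcal E^0$ is at most $h^2/(4(1+\eta)\chi_0)+o(1)$. Next, $\kappa\omega_i+hg_i$ has the law of $(\kappa^2+h^2v_i)^{1/2}\omega_i$, so the gain is also at most $h^2/(2\kappa)+o(1)$. The smaller of the two bounds is $h^2/(4\chi_*)$.

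After averaging over $\omega_i$, a $1/N$-Lipschitz function of the field at site $i$ has second and third derivatives at most $1/(N\kappa)$ and $2/(N\kappa^2)$. Replacing $hg_i$ by $hz_i$ site by site therefore proves (15).

*The reward changes little.* Put $c_0=\eta\kappa/(2+2\eta)$, so that $\chi_*\ge\chi_0+c_0$. Use this $c_0$ in (8), and let $\mathcal E(\phi)$ be the largest eigenvalue of $-H/N+\phi(u)$. As before we may take $u=\langle\sigma,z\rangle$. By (3), for $\Lambda$ large depending only on $L$,
$$\mathcal E(\phi_2)\le\mathcal E^0_\Omega\big[(\chi+c_0)\bar u^2\big]+C\delta^3+C\epsilon_\ell+o(1).$$

Localize in $r$ and then in $u$, with width $\delta^3$. Each cell lies in one of a fixed finite family of boxes of side $2\delta^3$ in the $(r,u)$-plane. For such a box, let $\chi_0$ be the minimum of $(3\lambda\beta r)_+$ on it, let $u_0$ be its central value of $u$, and put $h=2\chi_*\bar u_0$. Then $|h|\le C\delta$. Since $hu_0\ge h\bar u_0$, on the cell we have
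$$(\chi+c_0)\bar u^2\le\chi_*\bar u_0^2+C\delta^3\le hu-\frac{h^2}{4\chi_*}+C\delta^3 .$$
The cell is contained in $\{\chi\ge\chi_0\}$. Applying (15) to each box, with $\zeta\le\delta$, gives
$$\mathcal E(\phi_2)\le\mathcal E^0+C\delta^3+C\epsilon_\ell+o(1).$$

Given $\mathcal G$, a top eigenvector for $Y_0$ is independent of $z$. Used as a trial vector, it gives $\mathcal E(\phi_1)\ge\mathcal E^0-C\epsilon_\ell-o(1)$.

Choose $\delta,\zeta,\ell$ as in Theorem 1. Since $|\Omega|\le e^{LN}$, each $\mathcal E(\phi)$ is within $L/\beta'$ of $(N\beta')^{-1}\log\operatorname{Tr}e^{\beta'(-H+N\phi)}$. So Lemma 3 applies, with $\beta'$ a large constant. For all large $k$, and for $k=\infty$, w.h.p.
$$\mathcal E(\phi_2)\le\mathcal E(\phi_1)+c_0\delta^2/50. \tag{16}$$

*Conclusion.* Localize $-H/N+\phi_1$ in $|u|$, with width $\delta/20$. A cell not contained in $\mathcal C$ has $|u|\ge\delta/5$ throughout. By (16), its largest eigenvalue is at most $\mathcal E(\phi_1)-c_0\delta^2/50$. Hence $\mathcal C$ is nonempty and $\mathcal E(\phi_1)\le\mathcal E_{\mathcal C}+O(1/N)$.

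On the other hand, $\mathcal E_{\mathcal S}\le\mathcal E(\phi_2)-c_0\delta^2/16$. This proves the barrier with $\Delta=c_0\delta^2/25$. The bound on $\rho$ is proved as in Theorem 1. ∎

Together, the two theorems cover the classical Sourlas Hamiltonian with the weak field at *every* temperature, with a single $k_0$. At inverse temperatures above $2\log2/\Delta$, in the units of (14), the energy barrier of Theorem 2 exceeds the entropy. Theorem 1 covers the remaining bounded range.

## 6. Results for single instance decoding

Call a Markov chain *local* if one step changes each $\sigma^a$ by at most $\delta N/(4\sqrt n)$ in the $\ell^1$ norm. Its transition rule may depend on the data in any way.

An *annealing path* is a family $(\Psi_s)_{0\le s\le1}$ of $(n,L)$-landscapes with common $\Omega$ and $\sigma^a$. We require that $\Psi_0(\tau,E)$ does not depend on $E$, and that
$$|\Psi_s(\tau,E)-\Psi_{s'}(\tau,E)|\le L(1+|E|)\,|s-s'| .$$
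Let $\mu_s$ be the corresponding Boltzmann measures. A measure *beats BP* if it gives $\{\rho(\sigma^1)<\rho_{\rm BP}-\varepsilon\}$ mass greater than $1/2$.

**Corollary 3.** *In the setting of Theorem 1, for any given landscape and annealing path, the following hold w.h.p.*

*(a) Any local chain that preserves $\mu$ and starts from $\mu(\cdot\mid\mathcal C)$ stays in $\mathcal C$ for $e^{\Delta N/2}$ steps, with probability $1-o(1)$.*

*(b) Let $I\subset[0,1]$ contain $0$ and have $e^{o(N)}$ points. Consider a local chain on $I\times\Omega$ that preserves $|I|^{-1}\mu_s(\tau)$, such as simulated tempering with ideal weights. Started at $s=0$ from $\mu_0$, it stays in $\mathcal C$ for $e^{\Delta N/4}$ steps, with probability $1-o(1)$.*

*(c) If $\mu_1$ beats BP, the path has a point of phase coexistence: for some $s$, $\mu_s(\mathcal C)=1/2$ and $\mu_s(\mathcal S)\le e^{-\Delta N/2}$.*

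*Proof.* One step changes $u$ by at most $\delta/2$, so a chain that leaves $\mathcal C$ lands in $\mathcal S$. In (a), the law at every time is at most $\mu/\mu(\mathcal C)$. A union bound over time gives the claim.

Apply Theorem 1 on a fine finite grid of $s$. Since $\|Y\|\le C$ w.h.p. by (B.1) below, we obtain $\mu_s(\mathcal S)\le e^{-\Delta N/2}$ for all $s$ simultaneously.

Next draw $\tau$ from $\mu_0$, which does not use the data, and apply Theorem 1 to the one-point landscape $\{\tau\}$. Its core is nonempty w.h.p., so $\mu_0(\mathcal C)\to1$.

In (b), the law at every time is at most $|I|$ times the invariant law, and the union bound applies again. In (c), part 2 of Theorem 1 gives $\mu_1(\mathcal C)<1/2$, and $\mu_s(\mathcal C)$ is continuous in $s$. ∎

**Corollary 4.** *In the setting of Theorem 2, let $(H_s)_{0\le s\le1}$ have the form (14) with common $\Omega,\sigma,\kappa,\omega$. Suppose that $\beta_0=0$, and that $\beta_s$, $K_s/N$ and $R_s/N$ are $L$-Lipschitz in $s$, the last two in operator norm. There is $c>0$ such that w.h.p. the following holds. If measuring a ground state of $H_1$ beats BP, then the two lowest eigenvalues of some $H_s$ differ by at most $e^{-cN}$.*

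*Proof.* A finite grid of $s$ again gives $\mathcal E_{\mathcal S}\le\mathcal E_\Omega-\Delta/2$ for all $s$. We may assume that the ground state $\varphi_s$ is unique for every $s$. It is then continuous in $s$, up to a phase.

Group the configurations into bins of $|u|$ of width $2L/N$. Let $B$ be an interval of bins inside $\mathcal S$, and let $\partial B$ be the two adjacent bins. Pairing the eigenvalue equation with $1_B\varphi_s$ gives, in the norm of $\mathbb C^\Omega$,
$$\tfrac12\Delta\,\|1_B\varphi_s\|^2\le L\,\|1_B\varphi_s\|\,\|1_{\partial B}\varphi_s\| .$$
So adding $\partial B$ to $B$ multiplies its mass by at least $1+\Delta^2/(4L^2)$. The shell contains a number of bins proportional to $N$. Its two central bins therefore have exponentially small mass.

Let $X$ be the set of configurations below the boundary between these two bins. The mass of $X$ tends to one at $s=0$, by the one-point argument above. It is less than $1/2$ at $s=1$. At some $s$ it equals $1/2$, and there $(1_X-1_{X^c})\varphi_s$ is a unit vector orthogonal to $\varphi_s$. Its excess energy is at most $4|(1_X\varphi_s,K_s1_{X^c}\varphi_s)|$. This involves only the two central bins, so it is exponentially small. ∎

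## 7. Discussion

The shift of the dynamical transition found in [1, 4] is measured against BP at a mismatched temperature. Theorem 1 bounds how far such a shift can go, if the transition is understood as the disappearance of the poorly decoding metastable state. Under (S) and at large connectivity, such a state is present in the true Boltzmann measure wherever BP at the Nishimori temperature decodes poorly. This holds however many steps of RSB are needed to describe it. Within the classes studied here, coupled replicas, regularizers and quantum drivers do not remove it.

Two questions remain open. The first is to reach small connectivity, with the exact threshold of density evolution. There a single check is not a weak perturbation, and overlaps of the residual with products of several replicas would have to be controlled. The second is whether a plain quench from a random configuration stays trapped for exponential time. We have proved this only for the starting points of Corollary 3.

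## Appendix A. Proof of Lemma 1

Put $d_t=q_t^2-q_{t-1}^2>0$. We construct an ideal version of (2), starting from $B_0=0$, $\hat m^0=0$ and $\hat m^1=\tanh\theta$.

Let $V_t$ be the span of $\hat m^1,\dots,\hat m^t$, and let $\Pi_t$ be the projection onto it. Define
$$D_t=\hat m^t\otimes\hat m^t-(\Pi_{t-1}\hat m^t)^{\otimes2},\qquad\mathcal H_t=\{\operatorname{sym}(D_t\otimes w):w\perp V_t\}.$$
The tensor $D_t$ lies in $V_t^{\otimes2}$ and is orthogonal to $V_{t-1}^{\otimes2}$. It follows that the spaces $\mathcal H_t$ are mutually orthogonal, and that $|\operatorname{sym}(D_t\otimes w)|^2=|D_t|^2|w|^2/3$ for $w\perp V_t$.

Define the vector $Z_t$ on $V_t^\perp$ by
$$\langle Z_t,w\rangle=\sqrt3\,\langle W,D_t\otimes w\rangle/|D_t| ,$$
and complete it on $V_t$ with independent Gaussian noise so that its covariance is the identity matrix. If $D_t=0$, an event of vanishing probability, draw all of $Z_t$ afresh. Then put
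$$B_t=B_{t-1}+3\lambda^2d_t\,\xi+\sqrt{3\lambda^2d_t}\,Z_t,\qquad\hat m^{t+1}=\tanh(\theta+B_t). \tag{A.1}$$

Each step reads $W$ on a subspace that is determined by the past and orthogonal to all those read before. So the $Z_t$ have i.i.d. standard normal entries and are independent of each other and of $(\theta,\xi)$. Given these variables up to time $t$, the unread part $W_t^\perp$ of $W$ is white noise on the orthogonal complement of $\mathcal H_1\oplus\dots\oplus\mathcal H_t$.

By (A.1), the sites evolve as i.i.d. Gaussian channels, and $\hat m^{t+1}_i=\mathbb E[\xi_i\mid\theta,B_1,\dots,B_t]$ has the law of $M_{s_t}$. The law of large numbers, the martingale property and Gaussian integration by parts give, for $r\le t$,
$$\langle\hat m^r,\hat m^t\rangle\to q_r,\qquad\langle\xi,\hat m^t\rangle\to q_t,\qquad\langle Z_r,\hat m^t\rangle\to\sqrt{3\lambda^2d_r}\,(1-q_t)\,1_{r<t}. \tag{A.2}$$
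The limiting Gram matrix of the $\hat m^r$ is invertible, because the $q_r$ increase strictly. Hence $\Pi_{t-1}\hat m^t=\hat m^{t-1}+o(1)$, and $|\Pi_tZ_t|\to0$. In the norm $|\cdot|$ we obtain
$$D_t=(\hat m^t)^{\otimes2}-(\hat m^{t-1})^{\otimes2}+o(1),\qquad W=\sum_{r\le t}\sqrt{3/d_r}\,\operatorname{sym}(D_r\otimes Z_r)+W_t^\perp+o(1). \tag{A.3}$$

*The algorithm follows the ideal process.* For $w\perp V_t$, the tensor $\operatorname{sym}(\hat m^t\otimes\hat m^t\otimes w)$ is within $o(1)|w|$ of $\bigoplus_{r\le t}\mathcal H_r$. Summing conditional variances over an orthonormal basis of $w$, of which at most $t$ lie in $V_t$, gives $|\nabla W_t^\perp(\hat m^t)|\to0$.

For the other terms of (A.3), use
$$3\operatorname{sym}(D_r\otimes Z_r)(x,x,w)=D_r(x,x)\langle Z_r,w\rangle+2D_r(x,w)\langle Z_r,x\rangle$$
with $x=\hat m^t$. By (A.2),
$$\lambda\nabla W(\hat m^t)=\sum_{r\le t}\sqrt{3\lambda^2d_r}\,Z_r+6\lambda^2(1-q_t)\sum_{r<t}\big(q_r\hat m^r-q_{r-1}\hat m^{r-1}\big)+o(1).$$
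The signal contributes $s_t\xi+o(1)$, so
$$\lambda\nabla Y(\hat m^t)=B_t+6\lambda^2q_{t-1}(1-q_t)\hat m^{t-1}+o(1).$$
A standard net argument gives $|Y(x,y,w)|\le C|x||y||w|$ for all $x,y,w$, w.h.p. Comparison with (2) and induction now give $|m^t-\hat m^t|\to0$.

*The decomposition.* Put $\hat m=\hat m^{\ell+1}$ and $P=1-\Pi_{\ell+1}$. Let $\mathcal M$ be the space of tensors $\operatorname{sym}(\hat m\otimes PXP)$, with $X$ a symmetric 2-tensor. It is orthogonal to every $\mathcal H_t$ with $t\le\ell$, and
$$|\operatorname{sym}(\hat m\otimes PXP)|^2=|\hat m|^2|PXP|^2/3 .$$
So the component of $W_\ell^\perp$ in $\mathcal M$ can be written $\sqrt3|\hat m|^{-1}\operatorname{sym}(\hat m\otimes PAP)$, where $A$ is completed to white noise by independent entries.

Let $\mathcal G$ be generated by $\theta,B_1,\dots,B_\ell$ and the remaining component of $W_\ell^\perp$. The conditional law of that component depends only on $(\theta,B_1,\dots,B_\ell)$, so it carries no further information about $\xi$. This proves parts 1 and 2, and the independence of $A$.

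By (A.1), $\sqrt{3/d_r}\,Z_r+3\lambda z$ is $\mathcal G$-measurable. So the sum in (A.3), with $t=\ell$, equals a $\mathcal G$-measurable tensor minus $3\lambda\operatorname{sym}(\hat m^\ell\otimes\hat m^\ell\otimes z)$, up to $o(1)$. Expand $\lambda(\hat m+z)^{\otimes3}$ and collect all $\mathcal G$-measurable terms in $D$. The term linear in $z$ that remains is
$$3\lambda\operatorname{sym}\big(\big[(\hat m^{\ell+1})^{\otimes2}-(\hat m^\ell)^{\otimes2}\big]\otimes z\big).$$
Its norm is at most $\epsilon_\ell+o(1)$, with $\epsilon_\ell=3\lambda\sqrt{d_{\ell+1}}$. This tends to zero as $\ell\to\infty$. ∎

## Appendix B. Proof of Lemma 3

We condition on $(\theta,\xi)$ throughout.

*Step 1: $\Theta$ does not depend on $m$.* First replace the regular code by one in which each ordered triple $e$ carries an independent Poisson number of checks, with mean $k/(3N^2)$. In this model and for $k=\infty$,
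$$NY(\sigma,\sigma,\sigma)=\sum_eX_e\,\sigma_{e_1}\sigma_{e_2}\sigma_{e_3},$$
with independent $X_e$ of mean $\lambda\xi_{e_1}\xi_{e_2}\xi_{e_3}/N^2$ and variance $1/N^2$. For large $N$, the third absolute moments in the two models are $O(k^{-1/2}N^{-2})$ and $O(N^{-3})$.

Smooth $\Theta$ as in section 4. As a function of $X_e$, the matrix $U=N\Theta$ has $\|U'\|\le C(n,L)$, and its higher derivatives are $O(1/N)$. By (7), replacing the $N^3$ variables one at a time changes $\mathbb EF$ by at most $Ck^{-1/2}+o(1)$. In both models $F$ has variance $O(1/N)$, by Efron–Stein.

We now couple the Poisson code to the regular one. Add or remove $o(N)$ checks to reach $kN/3$. At each site of degree above $k$, release uniformly chosen surplus slots, and distribute them uniformly over the deficits. The result is invariant under permutations of the slots, so it is the regular ensemble.

The expected surplus is at most $N\sqrt k/2$, and it concentrates. Thus w.h.p. at most $N\sqrt k$ checks differ. Use the same $J_\nu$ on all the others. Given the graphs, the $J_\nu$ in either code are independent with $|\mathbb EJ_\nu|=\lambda\sqrt{3/k}$. By Hoeffding's inequality and a union bound over the $8^N$ triples of corners of the cube, the two tensors differ by $O(k^{-1/4})$ in $\|\cdot\|$. This completes step 1.

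*Step 2: a modulus of continuity.* For the regular code and for $k=\infty$, w.h.p.
$$|Y(x,y,w)|\le C|w|^{1/2}\qquad\text{for all }x,y,w\in[-1,1]^N, \tag{B.1}$$
with $C$ independent of $k$. For $k=\infty$ this follows from the net bound in Appendix A.

For the regular code, take first $x,y\in\{\pm1\}^N$ and $w\in\{0,\pm1\}^N$. By regularity, $Y(x,y,w)$ has mean at most $\lambda|w|^2$ in absolute value, and it is sub-Gaussian with variance proxy $|w|^2/N$. A union bound gives $|Y(x,y,w)|\le C|w|$. Multilinearity extends this to all $x,y$ in the cube. For general $w$, write $w_i=\int_0^1\operatorname{sgn}(w_i)1_{|w_i|>t}\,dt$ and apply Jensen's inequality.

*Step 3: belief propagation as part of the landscape.* Let $y=(y^1,\dots,y^{\ell+1})$ be auxiliary vectors in the cube, with $y^0=y^{-1}=0$. Put
$$R_t(y)=\big\langle\theta+\lambda\nabla Y(y^{t-1})-6\lambda^2q_{t-2}(1-q_{t-1})y^{t-2},\,y^t\big\rangle+\frac1N\sum_i\mathsf h(y^t_i),$$
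where $\mathsf h(x)$ is the entropy of a spin with mean $x$. Write $\mathbf m=(m^1,\dots,m^{\ell+1})$ and $e_t=|y^t-m^t|$.

When the earlier vectors agree with $\mathbf m$, the function $R_t$ is maximized at $y^t=m^t$. Since $\mathsf h''\le-1$, (B.1) gives
$$R_t(y)-R_t(\mathbf m)\le-\tfrac12e_t^2+C\big(e_{t-1}^{1/2}+e_{t-2}\big).$$

Fix $x>0$ and set $\Lambda_{\ell+1}=6/x^2$ and $\Lambda_{\ell+2}=0$. For $t=\ell,\dots,1$ in turn, choose $\Lambda_t$ so large that
$$C\Lambda_{t+1}e^{1/2}+C\Lambda_{t+2}\,e-\tfrac12\Lambda_te^2\le1/\ell\qquad\text{for all }e\ge0 .$$
Then $\mathcal R=\sum_t\Lambda_tR_t$ satisfies $\mathcal R(y)\le\mathcal R(\mathbf m)-2$ whenever $e_{\ell+1}\ge x$. Restrict all coordinates of $y$ to a fixed finite grid, so fine that rounding $\mathbf m$ lowers $\mathcal R$ by at most $1$. By (B.1), none of these choices depends on $k$ or $N$.

Let $F(y)$ be $F$ with $y^{\ell+1}$ in place of $m$. It is $L\sqrt n$-Lipschitz in that vector. For a large enough constant $\beta'$, the grid points with $e_{\ell+1}\ge x$ contribute negligibly to both sums below, and so
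$$\Big|\frac1N\log\sum_ye^{N\beta'\mathcal R(y)+NF(y)}-\frac1N\log\sum_ye^{N\beta'\mathcal R(y)}-F\Big|\le L\sqrt n\,x+o(1).$$
Both logarithms have the form treated in step 1, with the $y^t$ as additional spin vectors. Choosing $x$ small and then $k_0$ large proves the lemma. ∎

## References

1. B. Wemmenhove and H. J. Kappen, Survey propagation at finite temperature: application to a Sourlas code as a toy model, arXiv:cond-mat/0508586.
2. N. Sourlas, Spin-glass models as error-correcting codes, *Nature* 339 (1989).
3. S. Franz, M. Leone, A. Montanari and F. Ricci-Tersenghi, Dynamic phase transition for decoding algorithms, *Phys. Rev. E* 66 (2002).
4. G. Migliorini and D. Saad, Finite-connectivity spin-glass phase diagrams and low-density parity check codes, *Phys. Rev. E* 73 (2006).
5. T. Richardson and R. Urbanke, *Modern Coding Theory*, Cambridge University Press (2008).
6. C. Baldassi et al., Unreasonable effectiveness of learning neural networks, *PNAS* 113 (2016).
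7. M. C. Angelini and F. Ricci-Tersenghi, Limits and performances of algorithms based on simulated annealing in solving sparse hard inference problems, *Phys. Rev. X* 13 (2023).
8. Y. Seki and H. Nishimori, Quantum annealing with antiferromagnetic fluctuations, *Phys. Rev. E* 85 (2012).
9. F. Antenucci, S. Franz, P. Urbani and L. Zdeborová, On the glassy nature of the hard phase in inference problems, arXiv:1805.05857.
10. G. Ben Arous, R. Gheissari and A. Jagannath, Algorithmic thresholds for tensor PCA, *Ann. Probab.* 48 (2020).
11. D. Gamarnik, A. Jagannath and S. Sen, The overlap gap property in principal submatrix recovery, arXiv:1908.09959.
12. A. S. Bandeira, A. El Alaoui, S. B. Hopkins, T. Schramm, A. S. Wein and I. Zadik, The Franz–Parisi criterion and computational trade-offs in high dimensional statistics, arXiv:2205.09727.
13. M. Celentano, Sudakov–Fernique post-AMP, and a new proof of the local convexity of the TAP free energy, arXiv:2208.09550.
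14. K. Tsirkas, L. Wang and I. Zadik, The monotonicity of the Franz–Parisi potential is equivalent with low-degree MMSE lower bounds, arXiv:2603.20070.
15. D. Fu, C. Jones, Y. Sohn and A. S. Wein, Degree-$o(n)$ optimality of approximate message passing, arXiv:2611.35830.
16. T. Lesieur, L. Miolane, M. Lelarge, F. Krzakala and L. Zdeborová, Statistical and computational phase transitions in spiked tensor estimation, *Proc. IEEE ISIT* (2017).
17. E. Bolthausen, An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model, *Commun. Math. Phys.* 325 (2014).
18. A. El Alaoui, A. Montanari and M. Sellke, Optimization of mean-field spin glasses, *Ann. Probab.* 49 (2021).
19. A. Perry, A. S. Wein, A. S. Bandeira and A. Moitra, Optimality and sub-optimality of PCA I: spiked random matrix models, *Ann. Statist.* 46 (2018).
20. L. A. Pastur, On the spectrum of random matrices, *Theor. Math. Phys.* 10 (1972).
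21. S. Chatterjee, A simple invariance theorem, arXiv:math/0508213.
22. N. Crawford, Thermodynamics and universality for mean field quantum spin glasses, *Commun. Math. Phys.* 274 (2007).
23. A. Dembo, A. Montanari and S. Sen, Extremal cuts of sparse random graphs, *Ann. Probab.* 45 (2017); S. Sen, Optimization on sparse random hypergraphs and spin glasses, *Random Struct. Algorithms* 53 (2018).
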